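# Attraction in Mean and Tower-Type Memory of SIS Epidemics over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a static, strongly connected network, the mean-field susceptible-infected-susceptible (SIS) model has an equilibrium that attracts every nonzero solution. We ask whether some trajectory plays this role on a general time-varying network. Assuming only bounded transmission rates and constant positive healing rates, we prove that all positive solutions approach one trajectory in time average. If $r$ of the $n$ agents share the largest healing rate, the mean distance on $[0,T]$ is bounded in terms of the $h$-fold iterated logarithm of $T$, where $h=n-1-\lceil r/2\rceil$. When the transmission bound exceeds the largest healing rate, undirected networks show that $h$ cannot be lowered, and the rate is exact up to a constant factor if $r$ is one or even. The worst-case time to forget the initial condition is then a tower of exponentials of height $h$. We obtain faster convergence for uniformly jointly connected networks and for stationary random networks.

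## I. Introduction

A basic question about an epidemic model is whether its long-run behavior depends on how the outbreak began. For the SIS model on a static, strongly connected network, Lajmanovich and Yorke [1] showed that it does not. Either the disease free equilibrium (DFE) attracts every solution, or a unique non-disease free equilibrium (NDFE) attracts every nonzero solution. The same equations arise in Van Mieghem, *et al.* [2] as the $n$-intertwined approximation of a $2^n$-state Markov chain.

In Paré, Beck, and Nedić [3], this model is extended to weighted, directed, time-varying graphs, and sufficient conditions for stability of the DFE are derived. The existence and stability of an NDFE trajectory for the general time-varying model are left there as an open problem. Thresholds for periodic networks in discrete time are studied in Valdano, *et al.* [4] and Gracy, *et al.* [5].

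Endemic behavior is understood for particular kinds of time variation. Aronsson and Mellander [6] treat periodic coefficients, and Ait Rami, *et al.* [7] construct endemic periodic orbits of switched models. In Benaïm and Strickler [8], Markovian switching is considered, and under irreducibility conditions a Lyapunov exponent is shown to separate extinction from convergence to an endemic stationary law. In Dolgopyat, *et al.* [9], the related multi-type branching processes are analyzed in general environments, assuming uniform mixing between types. Convergence times on static networks are studied in Persoons, *et al.* [10]; see also [11].

The standard tool for comparing solutions of monotone sublinear systems is contraction in the metrics of Hilbert and Thompson [12]–[14]. Strict contraction requires some form of mixing or persistence. Mobile agents need not provide either, since groups can remain separated, and the virus can remain rare, for arbitrarily long periods. For finite Markov chains, the decomposition–separation theorem [15] shows that finiteness of the state space alone restricts the long-run behavior. We know of no comparable attraction theorem for the SIS model.

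In this paper we solve the problem posed in [3] for bounded transmission rates and constant positive healing rates. The contributions are as follows.

1. The solution $p^*$ that starts fully infected attracts every positive solution in time average. No symmetry, connectivity, recurrence, or persistence is assumed (Theorem 1).
2. The mean distance on $[0,T]$ is $O(\ell_h(T)^{-\alpha})$, where $\ell_h$ is the $h$-fold logarithm and $h=n-1-\lceil r/2\rceil$. Here $r$ counts the agents with the largest healing rate, $\alpha=1$ if $r$ is one or even, and $\alpha=1/5$ otherwise.
3. If the transmission bound exceeds the largest healing rate, some undirected network has mean distance of order at least $1/\ell_h(T)$. For $h\ge1$, no trajectory of this network attracts all positive solutions pointwise, so the time average is necessary (Theorem 2).

Under the last condition, the worst-case memory of the model is a tower of height $n-2$ for distinct healing rates, and of height $\lfloor n/2\rfloor-1$ for equal rates.

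Section II introduces the model. Section III proves the upper and lower bounds. Section IV treats the threshold, connected networks, random networks, and other monotone models. Section V concludes.

### A. Notation

Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$th unit vector. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. A vector is *positive* if all its entries are. Thompson's metric on positive vectors is $d(u,v)=\max_i|\log(u_i/v_i)|$. For $T\ge1$,
$$\ell_0(T)=T,\qquad \ell_{k+1}(T)=\max\{1,\log \ell_k(T)\},$$
and $\exp_k$ denotes the $k$-fold exponential. Differential relations hold almost everywhere.

## II. The Virus Model

Let $p_i(t)$ be the infection probability of agent $i$, or the infected fraction of group $i$. The model is
$$\dot p=(I-P)W(t)p-Dp,\tag{1}$$
where $P=\operatorname{diag}(p)$ and $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$. In the notation of [3], $w_{ij}(t)=\beta_i a_{ij}(t)$. Throughout, $\delta=\min_i\delta_i>0$ and $\Delta=\max_i\delta_i$.

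**Definition 1.** Fix $\beta>0$. The network $W$ is *admissible* if it is measurable and
$$w_{ij}(t)\ge0,\qquad w_{ii}(t)=0,\qquad \sum_j w_{ij}(t)\le\beta .$$
An agent is *fast* if its healing rate is the largest in the system, and *slow* otherwise. If there are $r$ fast agents, the *height* of $D$ is
$$h=h(D)=n-1-\lceil r/2\rceil .$$

All networks below are admissible. We repeatedly use the comparison principle: if $M(t)$ has nonnegative off-diagonal entries, its transition matrix is nonnegative, so a solution of $\dot v\ge Mv$ dominates the solution of $\dot v=Mv$ with the same initial value. Let $\Phi(t,s)$ be the transition matrix of $W(t)-D$.

**Lemma 1.** *The flow of (1) preserves $[0,1]^n$ and the order of solutions. For $s\le t$,*
$$e^{-D(t-s)}p(s)\le p(t)\le\Phi(t,s)p(s).\tag{2}$$

*Proof.* The vector field does not point outward on any face of the cube, and its Jacobian has nonnegative off-diagonal entries in the cube. This gives invariance and order preservation. The bounds follow from $-Dp\le\dot p\le(W-D)p$. ∎

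In particular, positive solutions stay positive, and the solution $p^*$ with $p^*(0)=\mathbf 1$ lies above all others. It is the candidate for the NDFE trajectory.

## III. Stability Analysis of the NDFE Trajectory

In Sections III-A and III-B, $C$ denotes a constant, possibly changing between lines, that depends only on $\beta$ and the bounds $\delta\le\delta_i\le\Delta$. The same constants therefore apply to every subsystem.

### A. Sensitivity to the Initial Condition

Along a positive solution $p$, put $f=Wp$. The Jacobian of (1) is
$$J=(I-P)W-\operatorname{diag}(f)-D.$$
Let $\Psi(t,s)\ge0$ be its transition matrix, and define
$$x(t)=\Psi(t,0)p(0),\qquad F_D(T)=\sup\frac1T\int_0^T\|x(t)\|\,dt .$$
The supremum is over all admissible networks and positive initial conditions.

**Lemma 2.** *Any two positive solutions satisfy*
$$\frac1T\int_0^T\|p-q\|\,dt\le d(p(0),q(0))\,F_D(T).$$

*Proof.* For $\sigma\in[0,1]$, let $p^\sigma$ start from the vector with entries $p_i(0)^\sigma q_i(0)^{1-\sigma}$, and let $x^\sigma$ be the corresponding $x$. The derivative $\partial_\sigma p^\sigma$ solves the variational equation, and $|\partial_\sigma p^\sigma(0)|\le d(p(0),q(0))\,p^\sigma(0)$. Hence
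$$\|p(t)-q(t)\|\le d(p(0),q(0))\int_0^1\|x^\sigma(t)\|\,d\sigma.\tag{3}$$
Integrating in $t$ gives the result. ∎

**Lemma 3.** *Let $\varphi_i=p_i-p_i^2/2$ and $E(t)=\exp\big(-\frac\delta2\int_0^t\min_i p_i\big)$. For $s\le t$:*

- *(a) $\Psi(t,s)p(s)\le p(t)$. In particular, $F_D\le1$.*
- *(b) $x(t)\le2E(t)p(t)$.*
- *(c) $\Psi(t,s)p(s)\le\varphi(t)+e^{-\delta(t-s)}\mathbf 1$.*
- *(d) If agent $i$ is fast and $p_j(s)\ge\varepsilon>0$ for all $j\ne i$, then*
$$\Psi(t,s)e_i\le e^{-\delta_i(t-s)}e_i+\frac{\beta(t-s)}{\varepsilon}\,p(t).$$

*Proof.* Part (a) follows from $\dot p-Jp=Pf\ge0$.

Direct calculation gives
$$\dot\varphi_i=(1-p_i)f_i-(f_i+\delta_i)\varphi_i+\tfrac12(f_i+\delta_i)p_i^2.\tag{4}$$
Since $W\varphi\le f$, we have $\dot\varphi\ge J\varphi+\frac\delta2(\min_i p_i)\varphi$. Thus $\frac{d}{dt}(E\varphi)\ge J(E\varphi)$, and (b) follows from $p/2\le\varphi\le p$.

For (c), put $v(t)=\Psi(t,s)p(s)$. By (a), $\dot v_i\le(1-p_i)f_i-(f_i+\delta_i)v_i$. Subtracting (4) gives
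$$\tfrac{d}{dt}(v_i-\varphi_i)\le-(f_i+\delta_i)(v_i-\varphi_i).$$
The initial difference lies in $[0,1/2]$, which proves (c).

For (d), let $v(t)$ be the right side, so that $v(s)=e_i$. We have $(Je_i)_i\le-\delta_i$ and $(Je_i)_j\le\beta$ for $j\ne i$. Together with $\dot p\ge Jp$, this gives $(\dot v-Jv)_i\ge0$ and, for $j\ne i$,
$$(\dot v-Jv)_j\ge\frac\beta\varepsilon\,p_j(t)-\beta e^{-\delta_i(t-s)}\ge0 .$$
The last inequality uses (2) and $\delta_j\le\delta_i$. ∎

Part (c) says that an agent with appreciable infection loses information about the initial condition. Part (d) says that one fast agent cannot store this information and quickly pass it back.

### B. Directed Graphs and Heterogeneous Viruses

Fix $T\ge2$ and set
$$\varepsilon=T^{-1/4},\qquad \tau=5\delta^{-1}\log T.$$
Call $s\in[0,T]$ *mixed* if there is a fast agent $i$ such that $p_j(s)\ge\varepsilon$ for all $j\ne i$. Call a set of agents *removable* if it consists of one slow agent or of two fast agents. At a time that is not mixed, all agents of some removable set have $p_j<\varepsilon$.

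**Lemma 4.** *Let $N\subseteq[0,T]$ be the set of times within distance $\tau$ of a mixed time. Then*
$$\int_N\|x\|\,dt\le CT^{3/4}\log T.$$

*Proof.* At a mixed time $s$ we have $\mathbf 1\le p(s)/\varepsilon+e_i$. Lemma 3(a),(d) give
$$\|\Psi(t,s)\|\le Q:=(2+\beta T)/\varepsilon,\qquad s\le t\le T.\tag{5}$$

Divide $[0,T]$ into blocks of length $1/\varepsilon$, the last possibly shorter. Call a block $[a,b]$ *rich* if it contains mixed times $s\ge a+\tau$ and $t\ge s+\tau$. In a block that is not rich, the mixed times lie in $[a,a+\tau]$ and in one further interval of length $\tau$. So $N$ meets such a block in measure at most $6\tau$, and these blocks contribute at most $CT^{3/4}\log T$.

Consider a rich block, and let $i$ be the fast agent associated with $s$. Put $\eta=\varepsilon^2/(2+2\beta)$. Let $u=p_i(s)$ if $p_i(s)<\eta$, and $u=0$ otherwise. By Lemma 3(c),
$$\Psi(s,a)p(a)\le(1-\tfrac\eta2)p(s)+\tfrac\eta2\,u\,e_i+e^{-\delta\tau}\mathbf 1 .$$
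Since $\tau\le t-s\le1/\varepsilon$, Lemma 3(d) gives
$$u\,\Psi(t,s)e_i\le\tfrac12p(t)+e^{-\delta\tau}\mathbf 1 .$$
Combining these bounds with Lemma 3(a) and (5),
$$\Psi(t,a)p(a)\le(1-\tfrac\eta4)p(t)+2Qe^{-\delta\tau}\mathbf 1 .$$
The time $t$ is also mixed. Hence, for $b\le t'\le T$,
$$\Psi(t',a)p(a)\le(1-\tfrac\eta4)\Psi(t',b)p(b)+2Q^2e^{-\delta\tau}\mathbf 1.\tag{6}$$

On every block, $\Psi(t',a)p(a)\le\Psi(t',b)p(b)$ by Lemma 3(a). Also $Q^2e^{-\delta\tau}\le CT^{-5/2}$. If $k$ rich blocks precede $t'$, iterating (6) therefore gives
$$\|x(t')\|\le(1-\eta/4)^k+C/T.$$
The rich blocks thus contribute at most $4/(\varepsilon\eta)+C\le CT^{3/4}$. ∎

**Lemma 5.** *For $T\ge1$, we have $F_D(T)\le C/T$ if $n\le2$, and $F_D(T)\le CT^{-1/5}$ if $n=r=3$.*

*Proof.* For $n=1$, the solution decays exponentially. Otherwise let $m_1\ge m_2$ be the two largest entries of $p$. Since $w_{ii}=0$,
$$\dot m_1\le\beta m_2-\delta m_1.\tag{7}$$

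For $n=2$, this gives $\frac{d}{dt}(Em_1)\le\beta Em_2-\delta Em_1$, while $\int_0^\infty Em_2\le2/\delta$. Thus $\int_0^\infty Em_1\le C$, and Lemma 3(b) applies.

For $n=r=3$, we may assume $T\ge2$. If $t\in[\tau,T]\setminus N$, then $m_2<\varepsilon$ on $[t-\tau,t]$. By (7), $\|x(t)\|\le m_1(t)\le e^{-\delta\tau}+\beta\varepsilon/\delta$. With Lemma 4, this gives $F_D(T)\le CT^{-1/4}\log T\le CT^{-1/5}$. ∎

The next lemma exchanges one removable set for one logarithm. Write $D\setminus U$ for $D$ with the agents in $U$ deleted.

**Lemma 6.** *Let $c=\min\{1,(32\beta+16\Delta)^{-1}\}$. For $n\ge3$ and $T\ge2$,*
$$F_D(T)\le\max_{U\text{ removable}}F_{D\setminus U}(c\log T)+CT^{-1/8}.$$

*Proof.* Divide $[0,T]$ into windows of length $L=c\log T\le\tau$ and a remainder shorter than $L$. A window whose right endpoint is mixed lies in $N$. By Lemma 4, these windows and the remainder contribute at most $CT^{3/4}\log T$ to $\int_0^T\|x\|$.

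Let $[s,s+L]$ be any other window. Some removable $U$ has $p_j(s+L)<\varepsilon$ for $j\in U$. By (2), these entries are at most $\varepsilon e^{\Delta L}$ throughout the window. Put $v(t)=\Psi(t,s)p(s)$, so that $x\le v\le p$.

The pair $(p,v)$ solves (1) together with $\dot v=Jv$. This joint vector field has Lipschitz constant at most $4\beta+\Delta$ on $[0,1]^{2n}$. Let $(\tilde p,\tilde v)$ solve the corresponding system with $U$ deleted, from the same values at time $s$ outside $U$. Extend it by zero on $U$.

The two pairs satisfy the same equations outside $U$, and differ by at most $\varepsilon e^{\Delta L}$ on $U$. Grönwall's inequality gives
$$\|v-\tilde v\|\le\varepsilon e^{(4\beta+2\Delta)L}\le T^{-1/8}.$$
The mean of $\|x\|$ on the window is therefore at most $F_{D\setminus U}(L)+T^{-1/8}$. ∎

**Theorem 1.** *Let $n\ge2$. Put $\alpha=1$ if $r$ is one or even, and $\alpha=1/5$ otherwise. For every admissible network, all positive solutions $p,q$ of (1), and all $T\ge1$,*
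$$\frac1T\int_0^T\|p(t)-q(t)\|\,dt\le\frac{C\,d(p(0),q(0))}{\ell_h(T)^\alpha},\tag{8}$$
*where $C$ depends only on $\beta,\delta,\Delta$. In particular, $p^*$ attracts every positive solution in time average.*

*Proof.* Let $\mathcal A_k$ be the class of healing matrices, of any size, with rates in $[\delta,\Delta]$ and height at most $k$. Let $\mathcal B_k\subseteq\mathcal A_k$ consist of those with $r$ even or $n\le k+2$.

Suppose $k\ge1$, $n\ge3$, and $D\in\mathcal A_k$. Deleting a slow agent, or deleting two fast agents when $r\ge3$, lowers the height by one and preserves the parity of $r$. Deleting two fast agents when $r=2$ leaves $n-2=h(D)\le k$ agents. In all cases, deleting a removable set takes $\mathcal A_k$ into $\mathcal A_{k-1}$ and $\mathcal B_k$ into $\mathcal B_{k-1}$.

The class $\mathcal B_0$ consists of the systems with $n\le2$. The class $\mathcal A_0$ contains in addition only those with $n=r=3$.

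Let $G_k$ be the supremum of $F_D$ over $\mathcal B_k$ if $\alpha=1$, and over $\mathcal A_k$ otherwise. The given system belongs to the class with $k=h$. By Lemmas 5 and 6, for $T\geq 2$,
$$G_0(T)\le CT^{-\alpha},\qquad G_k(T)\le G_{k-1}(c\log T)+CT^{-1/8}.\tag{9}$$

Put $T_0=T$ and $T_{j+1}=c\log T_j$. Suppose $\ell_h(T)\ge K_0$ for a sufficiently large constant $K_0$. Induction gives $T_j\ge\frac c2\ell_j(T)$ for $j\le h$, because
$$c\log\big(\tfrac c2\ell_j(T)\big)=c\,\ell_{j+1}(T)-c\log(2/c)\ge\tfrac c2\ell_{j+1}(T)\qquad(j<h).$$
All these $T_j$ are large, so $CT_j^{-1/8}\le1/T_{j+1}-1/T_j$. The errors in (9) then telescope, giving
$$G_h(T)\le CT_h^{-\alpha}+1/T_h\le C\ell_h(T)^{-\alpha}.$$
If $\ell_h(T)<K_0$, the same bound follows from $G_h\le1$. Lemma 2 completes the proof. ∎

### C. Undirected Graphs with the Longest Memory

We now assume $\beta>\Delta$ and show that every logarithm in (8) is needed. Let $\gamma$ be the smallest of $\delta$ and the positive differences $\Delta-\delta_i$. In this subsection, constants depend only on $\beta,\delta,\Delta,\gamma$.

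A group held at infection level $\varepsilon$ evolves almost linearly for a time of order $1/\varepsilon$, and so retains its initial data. Copying these data to another group takes a time of order only $\log(1/\varepsilon)$. We nest this mechanism $h$ times.

Let agent 1 be fast, and call it the *courier*. Divide the other agents into *cells*. Each slow agent is a cell, and the remaining fast agents are grouped in pairs. If $r$ is even, the one fast agent left over is also a cell. This gives $h+1$ cells. Number them $0,\dots,h$, with the leftover agent, if any, as cell 0.

For a small constant $a>0$, let $p$ solve (1) with $p(0)=a\mathbf 1$, and put $y(t)=\Phi(t,0)p(0)\ge p(t)$. Call $y_i$ the *level* of agent $i$, and $1-p_i/y_i$ its *defect*. The members of a pair will be treated symmetrically, so they share a level and a defect. We use three operations.

- **Isolation.** An agent has no edges. Its level decays at rate $\delta_i$ and its defect is constant.
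- **Holding cell $k\ge1$.** A single agent is isolated, while a pair is joined by an edge of weight $\Delta$. The level decays at rate $\mu_k$, where $\mu_k=\delta_i$ for a single agent $i$ and $\mu_k=0$ for a pair. Thus $\mu_k\le\Delta-\gamma$. A held pair satisfies $\dot p_i=-\Delta p_i^2$, so the defect grows at rate at most $\beta$ times the level.
- **Contact.** Put $g=\beta-\Delta$. The courier is joined to a single agent $i$ with weight $\sqrt{\beta(g+\delta_i)}\le\beta$, or forms a triangle with a pair with all weights $\beta/2$.

During a contact, the levels of the courier and the cell obey an irreducible $2\times2$ system with nonnegative off-diagonal entries. Its matrix $M$ has largest eigenvalue $g$. Hence there is a constant $\Lambda\ge1$ such that every entry of $e^{(M-gI)t}$ is at most $\Lambda$ for $t\ge0$, and at least $1/\Lambda$ for $t\ge1$.

One party to a contact is designated the *source*. If its initial level is $v$, a contact *with target $\varepsilon$* lasts for time $g^{-1}\log(\varepsilon/v)$.

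**Lemma 7.** *Suppose the source has level $v\le e^{-g}\varepsilon$ and defect at most $\zeta$, and the other party has level at most $\xi v$, where $\xi\le1$. During a contact with target $\varepsilon$, both levels are at most $2\Lambda\varepsilon$. At its end, both levels are at least $\varepsilon/\Lambda$, and both defects are at most $\zeta+C(\varepsilon+\xi)$.*

*Proof.* The contact lasts at least one time unit, and after time $t$ both levels are at most $2\Lambda ve^{gt}$. This and the choice of $\Lambda$ give the level bounds.

Let $z(t)$ be the linear solution started from the source's level alone. At the end of the contact, $y\le(1+\Lambda^2\xi)z$. During the contact,
$$\dot p\ge(M-2\beta\Lambda ve^{gt}I)p,$$
so at the end $p\ge(1-\zeta)e^{-2\beta\Lambda\varepsilon/g}z$. Dividing the two bounds proves the claim. ∎

**Theorem 2.** *Suppose $\beta>\Delta$. There are constants $K>1$ and $\theta\in(0,1)$, depending only on $\beta,\delta,\Delta,\gamma$, with the following property. For $n\ge2$ there is a symmetric, piecewise constant, admissible network on which the solution with $q(0)=\theta\mathbf 1$ satisfies*
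$$\frac1T\int_0^T\big(p_1^*(t)-q_1(t)\big)\,dt\ge\frac{K^{-(1+n-r)}}{\ell_h(T)}\qquad\text{whenever }\ell_h(T)\ge K.\tag{10}$$
*If $h\ge1$, then also $\limsup_{t\to\infty}\big(p_1^*(t)-q_1(t)\big)>0$.*

*Proof.* For $h=0$, take $W=0$. Suppose $h\ge1$. We choose $a\le1/(2\Lambda)$ small, and then a constant $S_*$ large. The constants $C$ below depend on neither choice.

For $1\le k\le h$, consider parameters $(k,S)$ such that the numbers $S_k=S$ and $S_{j-1}=(\log S_j)^2$ satisfy $S_j\ge S_*$ for $1\le j\le k$. For large $S_*$ we have $S_j\ge S_{j-1}^2$ for $j\ge2$, and so
$$\sum_{j=1}^k\frac1{S_j}\le\frac2{S_*},\qquad \sum_{j=1}^k\frac1{\log S_j}\le1.\tag{11}$$

*1) Cycles.* The system is *$(k,S)$-ready* if the courier and cell $k$ have levels in $[S^{-2}/\Lambda,\,2\Lambda S^{-2}]$, and cells $0,\dots,k-1$ have levels at most $S^{-4}$. Put $S'=(\log S)^2$. From a ready state, a *$(k,S)$-cycle* consists of five steps.

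1. Hold cell $k$. With the courier as source, make contact with cell $k-1$. The target is $(S')^{-2}$ if $k\ge2$, and $a$ if $k=1$.
2. If $k\ge2$, continue holding cell $k$ and run complete $(k-1,S')$-cycles until their total duration is at least $S'$.
3. Let $u$ be the duration of steps 1 and 2. Isolate the courier and all agents of cells $0,\dots,k$ for time $\sigma=(\mu_ku+6\log S)/\gamma$.
4. Hold cell $k$ for a further time $\sigma$.
5. With cell $k$ as source, make contact with the courier, with target $S^{-2}$.

Cells above $k$ remain held by the enclosing cycles. All other agents not mentioned in a step are isolated. For $k=1$, the end of step 1 is called an *outbreak*.

We verify by induction on $k$ that Lemma 7 applies to every contact and that a cycle ends in a ready state. All levels then remain at most $2\Lambda a\le1$.

In step 1, the lemma applies with $\xi=\Lambda S^{-2}$. For $k\ge2$ it leaves the system $(k-1,S')$-ready. After step 2, the ratio of the courier's level to that of cell $k$ is at most $\Lambda S^2e^{\mu_ku}$. Step 3 does not increase this ratio, and brings cells $0,\dots,k$ to levels at most $S^{-6}$. Step 4 multiplies the ratio by at most $e^{-\gamma\sigma}$. Thus the lemma applies in step 5 with $\xi=\Lambda S^{-4}$, and the system is again $(k,S)$-ready.

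If the target in step 5 is changed to $(S+1)^{-2}$, the same argument leaves the system $(k,S+1)$-ready.

*2) Durations.* Let $u_2$ be the duration of step 2. Step 1 lasts at most $C\log S$. The source in step 5 has level at least $S^{-2}e^{-\mu_ku-2\Delta\sigma}/\Lambda$. Hence the duration $R$ of the cycle satisfies
$$1\le R\le(1+C\mu_k)u_2+C\log S.\tag{12}$$
By induction, $R\le C(\log S)^2\le S$. Indeed, inner cycles last at most $S'$, so $S'\le u_2\le2S'$ when $k\ge2$.

A $(1,S)$-cycle contains one outbreak and lasts at most $C\log S$. For $k\ge2$, (12) gives
$$R\le(1+C\mu_k)(1+C/\log S)\,u_2.$$
At most $n-r$ of the $\mu_k$ are nonzero. By (11), the number of outbreaks in an $(h,S)$-cycle, divided by its duration, is therefore at least
$$C^{-(1+n-r)}/\log S_1.\tag{13}$$

*3) The network.* Let $\bar S$ be the value of $S_h$ for which $S_1=S_*$. Then $\bar S\le\exp_{h-1}(S_*)$.

At time zero, perform steps 3–5 with $(k,S)=(h,\bar S)$ and $u=0$. All levels start equal, so Lemma 7 applies with $\xi=\bar S^{-6}$. This takes time at most $C\log\bar S$. It leaves the system $(h,\bar S)$-ready, with the courier and cell $h$ having defect at most $C\bar S^{-2}$.

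Then run one $(h,S)$-cycle for each of $S=\bar S,\bar S+1,\dots$, with final target $(S+1)^{-2}$. The schedule is determined by $y$, so it defines one fixed function $W(t)$.

*4) Defects.* Suppose a $(k,S)$-cycle starts with the courier and cell $k$ having defect at most $\zeta$. Until step 5, cell $k$ is held or isolated at level at most $2\Lambda S^{-2}$. By Lemma 7, both end the cycle with defect at most
$$\zeta+CS^{-2}R.\tag{14}$$
This bound does not involve the defects produced by the inner cycles.

For $k\ge2$, Lemma 7, (14), and $u_2\le2S'$ show that every inner cycle starts with defect at most $\zeta+C/S'$. For $k=1$, the courier's defect at the outbreak is at most $\zeta+Ca$. Every outermost cycle starts with defect at most
$$C\sum_{m\ge0}\frac{\log^2(\bar S+m)}{(\bar S+m)^2}\le CS_*^{-1/2}.$$
By (11), the courier's defect at every outbreak is at most $C(a+S_*^{-1/2})$. Choose $a$ and $S_*$ to make this at most $1/2$.

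*5) Separation.* At each outbreak, $p_1^*\ge p_1\ge a/(2\Lambda)$. Put $b=ae^{-\Delta}/(4\Lambda)$. By (2), $p_1^*\ge2b$ for one time unit after each outbreak. These intervals are disjoint and lie within their cycles, since $\sigma\ge1$.

Take $\theta=b/(2\Lambda)$. Then $q\le(\theta/a)y\le b\mathbf 1$ at all times. Hence $p_1^*-q_1\ge b$ on each of these intervals, and $p_1^*-q_1\ge0$ elsewhere. This proves the last assertion.

Finally, let $\ell_h(T)\ge K$, with $K\ge S_*$ large. Then $T\ge\bar S$, so the outermost cycles that start before $T$ have $S\le2T$. The initial phase and the last incomplete cycle occupy time at most $C\log^2(2T)\le T/2$.

Since $\log S_{j-1}=2\log\log S_j$, downward induction gives $\log S_j\le4\ell_{h+1-j}(T)$. In particular, $\log S_1\le4\ell_h(T)$. Now (13) yields (10), after increasing $K$. ∎

Let $\mathcal T(\eta)$ be the infimum of the times $T_0\ge1$ such that $\frac1T\int_0^T\|p^*-q\|\,dt\le\eta$ for all $T\ge T_0$ and all admissible networks, where $q(0)=\theta\mathbf 1$.

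**Corollary 1.** *Suppose $\beta>\Delta$ and $n\ge2$, and put $c_0=K^{-(1+n-r)}$. For $0<\eta<c_0/K$,*
$$\exp_h(c_0/\eta)\le\mathcal T(\eta)\le\exp_h\big((C/\eta)^{1/\alpha}\big).$$

*Proof.* By (10), the mean distance can exceed $\eta$ whenever $K\le\ell_h(T)<c_0/\eta$. The upper bound follows from (8). ∎

**Remark 1.** For equal healing rates, none of these constants depends on $n$. A fixed accuracy can then require a time that is a tower of height $\lfloor n/2\rfloor-1$. This happens even though each agent has at most two neighbors at any instant and switches are at least one time unit apart.

## IV. Consequences and Extensions

### A. Extinction and Persistence

Let $\lambda=\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|$.

**Corollary 2.** *For every admissible network, $\bar p=\limsup_{T\to\infty}\frac1T\int_0^T\|p\|\,dt$ is the same for all positive solutions. If $\lambda<0$, all solutions tend to zero exponentially. If $\lambda>0$, then $\bar p\ge\lambda/\beta$. If the DFE is Lyapunov stable from time zero, then $\bar p=0$.*

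*Proof.* The first assertion follows from Theorem 1, and the second from (2). Since $\dot p\ge(W-D-\beta\|p\|I)p$,
$$1\ge\|p^*(T)\|\ge\exp\Big(-\beta\int_0^T\|p^*\|\,dt\Big)\|\Phi(T,0)\|,$$
which gives the third. Under Lyapunov stability, there are positive solutions that remain arbitrarily small, so the common value $\bar p$ is zero. ∎

Thus for $\lambda>0$, the trajectory $p^*$ is endemic in the sense that $\bar p>0$, and it attracts every positive solution in mean.

### B. Jointly Connected Networks

**Corollary 3.** *Suppose there are $H,\omega>0$ such that, for every $t$, the edges $j\to i$ with $\int_t^{t+H}w_{ij}\ge\omega$ form a strongly connected graph. Then every nonzero solution satisfies*
$$\int_0^\infty\|p-p^*\|\,dt<\infty,\qquad \|p(t)-p^*(t)\|\to0.$$

*Proof.* The vector $z=e^{(\beta+\Delta)t}p$ satisfies $\dot z\ge Wz$. It is nondecreasing, and $z_i(t+H)\ge\omega z_j(t)$ along each edge above. Starting from a largest entry, each window reaches a new agent until all are reached. Also $\|p(t+nH)\|\le e^{\beta nH}\|p(t)\|$.

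Hence $\min_ip_i(t)\ge\kappa\|p(t)\|$ for $t\ge nH$, where $\kappa>0$ does not depend on the solution. In particular, nonzero solutions become positive, and after shifting time we may compare positive solutions. Lemma 3(b) gives
$$\int_0^\infty\|x\|\,dt\le nH+\frac2\kappa\int_0^\infty E\min_ip_i\,dt\le nH+\frac4{\kappa\delta}.$$
By (3), $\|p-p^*\|$ is integrable. It is also Lipschitz, so it tends to zero. ∎

### C. Stationary Random Networks

For stationary networks there is a polynomial bound in expectation that does not depend on $n$. The proof uses the classical generating function representation of branching processes [16], and the familiar observation that a small population risks extinction at each step [17].

**Theorem 3.** *Let $W(t)$, $t\in\mathbb R$, be a measurable stationary process with admissible paths, and let $q(0)\ge\theta\mathbf 1$ with $0<\theta<1$. Put*
$$\kappa=\frac{\delta(1-e^{-(\beta+\delta)})}{\beta+\delta},\qquad \nu=\min\Big\{1,\frac{\log(1-\theta)}{\log\kappa}\Big\}.$$
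*Then, for every agent $i$ and all $T>0$,*
$$\frac1T\int_0^T\mathbb E\big[p_i^*(t)-q_i(t)\big]\,dt\le T^{-\nu}.$$

*Proof.* The vector $v=\mathbf 1-p$ satisfies
$$\dot v_j+\Big(\delta_j+\sum_kw_{jk}\Big)v_j=\delta_j+v_j(Wv)_j.$$
Let $G_s(z)$ be the value of $v_i(0)$ when $v(-s)=z\mathbf 1$. Apply an integrating factor and iterate the resulting integral equation from zero. The iterates are polynomials in $z$ with nonnegative, nondecreasing coefficients, and they converge to the solution for $z\in[0,1]$. Thus $G_s(z)=\sum_{k\ge0}g_kz^k$, with $g_k\ge0$ and $\sum_kg_k=1$.

Since $1-\theta\le\kappa^\nu$, Jensen's inequality gives
$$G_s(1-\theta)-G_s(0)\le\big(G_s(\kappa)-G_s(0)\big)^\nu.$$
Also $\dot v_j\ge\delta-(\beta+\delta)v_j$, so $v\ge\kappa\mathbf 1$ after one time unit. By order preservation, $G_s(\kappa)\le G_{s+1}(0)$, and therefore
$$\int_0^T\big(G_s(\kappa)-G_s(0)\big)\,ds\le\int_0^T\big(G_{s+1}(0)-G_s(0)\big)\,ds\le1 .$$
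A second use of Jensen's inequality bounds the mean of $G_s(1-\theta)-G_s(0)$ over $[0,T]$ by $T^{-\nu}$. By stationarity and order preservation, $\mathbb E[p_i^*(s)-q_i(s)]\le\mathbb E[G_s(1-\theta)-G_s(0)]$. ∎

**Remark 2.** Theorem 3 covers the piecewise constant drift model of [3], in which agents reflect off the walls of a box, when initial positions and velocity signs are independent and uniform. Each coordinate then unfolds to a stationary rotation of a circle. In this application, $\beta$ must bound the row sums over all configurations.

### D. Other Monotone Models

The exchange of coordinates for logarithms also gives a nonlinear weak ergodic theorem, in time average, with no mixing assumption.

**Theorem 4.** *Let $\Gamma_0,\Gamma_1,\dots$ be continuously differentiable maps of $(0,1]^n$ into itself. Suppose that, for some $Q\ge3$ and $\kappa\in(0,1]$, their Jacobians satisfy*
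$$\Gamma_t'(u)\ge0,\qquad\|\Gamma_t'(u)\|\le Q,\qquad(\Gamma_t'(u)u)_i\le\Gamma_{t,i}(u)\big(1-\kappa\,\Gamma_{t,i}(u)\big)$$
*for all $t,u,i$. Then any two orbits of $p_{t+1}=\Gamma_t(p_t)$ satisfy, for integers $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\|p_t-q_t\|\le\frac{C\,d(p_0,q_0)}{\ell_{n-1}(T)},$$
*where $C$ depends only on $Q$ and $\kappa$.*

*Proof.* Fix an orbit. Let $\Pi_t^m$ retain the $m$ coordinates in which $p_t$ is largest, with ties broken by index, and let $u_t$ be the $m$th largest entry. Define
$$x_s^{m,s}=\Pi_s^mp_s,\qquad x_{t+1}^{m,s}=\Pi_{t+1}^m\Gamma_t'(p_t)x_t^{m,s}.$$
Let $F_m(T)$ be the supremum over $s$ of the mean of $\|x_t^{m,s}\|$ for $s\le t<s+T$. By induction on $t$,
$$x_t^{m,s}\le\Big(\prod_{s<j\le t}(1-\kappa u_j)\Big)\Pi_t^mp_t.\tag{15}$$
For $m=1$, summing (15) and telescoping gives $F_1(T)\le(1+1/\kappa)/T$.

For $m\ge2$ and large $T$, put $\varepsilon=T^{-1/2}$ and use windows of length $L=\lfloor\log T/(4\log Q)\rfloor$. By (15), the windows containing a time with $u_t\ge\varepsilon$, together with the remainder, contribute at most $CL/\varepsilon$ to the sum.

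On any other window, starting at $s'$, we have $x_t^{m,s}\le x_t^{m,s'}$. The distance $\rho_t=\|x_t^{m,s'}-x_t^{m-1,s'}\|$ satisfies $\rho_{s'}\le\varepsilon$ and $\rho_{t+1}\le\max\{Q\rho_t,\varepsilon\}$ within the window. Hence $\rho_t\le\varepsilon Q^L\le T^{-1/4}$, and
$$F_m(T)\le F_{m-1}(L)+CT^{-1/8}.$$
Iterating as in (9), where the rounding only increases $K_0$, gives $F_n(T)\le C/\ell_{n-1}(T)$. The interpolation in Lemma 2 finishes the proof. ∎

For example, let $A_t$ be any nonnegative matrices with nonzero, uniformly bounded row sums. The theorem applies to the epidemic maps $\Gamma_{t,i}(u)=1-e^{-(A_tu)_i}$ with $\kappa=1/2$, and to the Beverton–Holt maps $\Gamma_{t,i}(u)=(A_tu)_i/(1+(A_tu)_i)$ with $\kappa=1$.

## V. Conclusion

With bounded transmission rates and constant positive healing rates, the mean-field SIS model on every time-varying network has a trajectory that attracts all positive solutions in time average. For $\beta>\Delta$, the worst-case convergence time is a tower of height exactly $n-1-\lceil r/2\rceil$, and this height is attained on undirected graphs. Uniform joint connectivity gives pointwise attraction, and stationarity gives a polynomial rate in expectation.

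Two questions remain. For odd $r\ge3$, we have determined the number of logarithms but not the optimal exponent in (8), which lies between $1/5$ and $1$ when $\beta>\Delta$. Our results also concern only the deterministic model. It would be useful to know how large the groups in a stochastic model must be for it to show the same memory before extinction.
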